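# Concentration of the Coverage Assessment Loss by Random Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that outputs a prediction interval can also be trained to estimate the conditional coverage of that interval. The main guarantee for this procedure is a uniform exponential concentration bound for the training loss, with a prefactor independent of the sample size. Its original proof rests on covering numbers and a deep tail inequality for empirical processes. The standard alternative still needs a packing theorem and Dudley's entropy bound. We give a proof that needs none of these. We group loss vectors by their answers to random threshold tests and keep one vector from each group. The probability that two vectors share a group cancels the exponential moment of their difference, which bounds the cost of this thinning in one line. The only theorems quoted are the Sauer–Shelah lemma and the bounded differences inequality. We obtain the full result, with an explicit prefactor and an exponent sixteen times larger.

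## 1 Introduction

A prediction interval (PI) with correct average coverage may cover poorly at particular inputs. The paper *Conditional Coverage Estimation for High-quality Prediction Intervals* (Anonymous, n.d.), henceforth the source paper, therefore trains a coverage estimator together with the PI, using a cross-entropy loss $L_{CA}$. Its main result, Theorem 4.5, states that the largest deviation of $L_{CA}$ from its mean, over all network outputs, reaches $t$ with probability at most $C^*e^{-nt^2/(16M^2)}$. Here $M$ bounds the loss, and $C^*$ depends only on a bound $V_0$ on the VC dimensions of the outputs. Our goal is a short proof of this theorem.

There are two obstacles. First, the VC assumption concerns the network outputs, whereas the loss combines them through indicators, products and logarithms. The source paper follows VC dimensions and covering numbers through each operation. We only need to observe that comparing the loss with a threshold amounts to comparing four outputs with thresholds.

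The second obstacle is the substantial one: $C^*$ must not depend on $n$. The classical union bound of Vapnik & Chervonenkis (1971) leaves a prefactor polynomial in $n$. The usual remedy is to prove a packing bound, build nets at all scales, and chain along them. We replace this machinery by a single lemma, applied repeatedly.

**Summary of Contributions**: (1) We prove a thinning lemma that bounds Rademacher averages directly by counts of threshold patterns, with no nets or packings. (2) We deduce Theorem 4.5 of the source paper under its original assumptions, using none of its lemmas and no empirical process inequality. (3) We show that the simplification preserves the usual order $\sqrt{V_0/n}$ of the expected deviation.

## 2 Uniform Deviation of the Coverage Assessment Loss

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. copies of $Z=(X,Y)\in\mathcal X\times\mathbb R$. Let $\Theta$ be the set of triples $\theta=(L,U,\hat P)$, where $[L(x),U(x)]$ is any PI and $\hat P:\mathcal X\to(0,1)$ is any coverage estimator that the network can output. The two need not come from the same weights.

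**Definition 2.1** (Loss and Deviation)**.** *With $f(x,y)=\mathbf 1\{L(x)\le y\le U(x)\}$, set*

$$\ell_\theta(x,y)=-f(x,y)\log\hat P(x)-(1-f(x,y))\log(1-\hat P(x)),\qquad L_{CA}=\frac1n\sum_{i=1}^n\ell_\theta(z_i).$$

*Let $A(x)=\mathbb E[f(X,Y)\mid X=x]$ be the conditional coverage, and set*

$$K_1(x)=-A(x)\log\hat P(x)-(1-A(x))\log(1-\hat P(x)),\qquad \Delta=\sup_{\theta\in\Theta}\big|L_{CA}-\mathbb E[K_1(X)]\big|.$$

The sign of $L_{CA}$ is the one used in Theorem 4.5 of the source paper. Conditioning on $X$ gives

$$\mathbb E[\ell_\theta(Z)]=\mathbb E[K_1(X)].\tag{2.1}$$

As is implicit in the source paper, suprema over $\Theta$ are taken to be measurable. For a network that is jointly measurable in its input and its finitely many real weights, this is automatic on the completed probability space.

A simple example shows that the second obstacle cannot be bypassed. Take $Y=L=U=0$ and $\hat P=(1+\mathbf 1_C)/3$, where $C$ ranges over a VC class of sets. Then $\Delta/\log 2$ is the largest gap between the empirical and true probabilities of these sets. Integrating a tail bound with an $n$-free prefactor shows that this gap has mean $O(n^{-1/2})$. Every proof of the theorem therefore proves the VC inequality without its logarithmic factor.

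## 3 Methodology

After symmetrization, the problem concerns a fixed nonempty set $T\subset[0,1]^n$ of normalized loss vectors. We must bound its Rademacher average

$$R(T)=\mathbb E\sup_{a\in T}\langle\varepsilon,a\rangle,\qquad\varepsilon\text{ uniform on }\{-1,1\}^n,$$

by a constant times $\sqrt n$.

**Threshold Tests.** A *test* is a pair $(i,s)\in\{1,\dots,n\}\times[0,1]$. The *answer* of a vector $a$ to this test is $\mathbf 1\{a_i\ge s\}$. Let $\Pi_T(k)$ be the largest number of distinct answer strings that the vectors of $T$ give to a list of $k$ tests. In particular, $\Pi_T(k)\le2^k$.

**Random Thinning.** Given a finite $B\subset T$, draw $k$ random tests and keep one vector for each answer string. At most $\Pi_T(k)$ vectors remain. Two vectors at normalized $\ell_1$ distance $\rho$ give the same answers with probability at most $e^{-k\rho}$. At the parameter $\lambda=\sqrt{2k/n}$, the exponential moment of their Rademacher difference is at most $e^{k\rho}$. The product is at most $1$ for every $\rho$, so close and distant pairs need no separate treatment. It follows that thinning lowers $R$ by at most $\sqrt{2n/k}\,\log|B|$.

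**Iteration.** We thin with $k=\dots,16,4,1$, after which at most two vectors remain. If $\Pi_T$ grows polynomially, the costs form a convergent series.

## 4 Theoretical Analysis

We first state the inequality that thinning yields, then count the answer strings of the loss, and finally state the concentration bound. Assumptions 4.2 and 4.4 and Theorem 4.5 carry the same numbers as in the source paper. Complete proofs are in Appendices A and B.

**Theorem 4.1.** *For every nonempty $T\subset[0,1]^n$,*

$$R(T)\le\frac{\sqrt n}{2}+\sqrt{8n}\,\sum_{j\ge1}2^{-j}\log\Pi_T(4^j).$$

To apply this to the loss, we need the structural assumption of the source paper.

**Assumption 4.2.** *Each of the four function classes $\{L\}$, $\{U\}$, $\{\hat P\}$, $\{1-\hat P\}$ has VC dimension at most $V_0$.*

The VC dimension of a class of functions $h$ is that of its subgraphs $\{(x,u):u<h(x)\}$. We may take $V_0$ to be a positive integer. We use only that no set of more than $V_0$ points is shattered, which holds under either common convention for the dimension.

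**Lemma 4.3.** *Under Assumption 4.2, for any points $w_1,\dots,w_k\in\mathcal X\times\mathbb R$ and any reals $u_1,\dots,u_k$, the string $(\mathbf 1\{\ell_\theta(w_r)\ge u_r\})_{r\le k}$ takes at most $(k+1)^{4V_0}$ values as $\theta$ ranges over $\Theta$.*

The remaining assumption places the loss in $[0,M]$.

**Assumption 4.4.** *For every $\hat P$ and $x$, both $|\log\hat P(x)|$ and $|\log(1-\hat P(x))|$ are at most $M$.*

**Theorem 4.5.** *Under Assumptions 4.2 and 4.4, for all $n\ge1$ and $t>0$,*

$$\mathbb P(\Delta\ge t)\le C^*e^{-nt^2/M^2}\le C^*e^{-nt^2/(16M^2)},\qquad C^*=2e^{2(74V_0)^2}.$$

The outer inequality, with $C^*$ depending only on $V_0$, is the theorem of the source paper. We have not optimized the constant. Appendix C, which the proof does not need, evaluates the same series more carefully and obtains $\log C^*=O(V_0)$.

## 5 Comparison with Existing Proofs

We compare against two baselines. One is the original proof. The other is the simplest route we know from the literature, which combines Dudley's elementary packing argument with the entropy integral (Vershynin, 2018, Chapter 8) and then applies bounded differences. To make this second baseline as simple as possible, we let it use Lemma 4.3.

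| Step | Source paper | Textbook route | This paper |
|---|---|---|---|
| Outputs to loss | VC permanence lemmas; entropy of product classes | Lemma 4.3 | Lemma 4.3 |
| Counts to covering numbers | Quoted covering theorem | Separate a packing by sampling; solve an implicit inequality for its size; pass to nets | Not needed |
| Removing $\log n$ | Inside a quoted tail theorem | Maximal inequality; link successive nets and bound the links; sum the entropies | Iterate Lemma A.1 |
| Tail bound | Same quoted theorem, applied twice | Symmetrization; bounded differences | Symmetrization; bounded differences |

Table 1: Ingredients of the three proofs. The quoted covering and tail theorems are Theorems 2.6.7 and 2.14.10 of Van der Vaart & Wellner (1996).

The saving lies in the two middle rows. At each scale the textbook route takes one union bound to control a packing and another to control the increments, and it connects them through nets of a chosen radius. Lemma A.1 takes a single sum over pairs and chooses no radius. Its proof is about as long as that of the finite maximal inequality alone. The improved exponent comes from bounded differences, and the textbook route would give it as well.

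## 6 Related Work

**Uniform Convergence for VC Classes.** Symmetrization and pattern counting go back to Vapnik & Chervonenkis (1971). The rate without a logarithm comes from the entropy method of Dudley (1978), and Haussler (1995) found the sharp packing bound. Alon et al. (2026) review this combination of covering and chaining and refine it for fat-shattering classes. We claim no novelty for the rate.

**Simplified Proofs.** Csikós & Mustafa (2020) give an elementary proof of optimal sampling bounds for finite set systems. It establishes a packing lemma and then chains along maximal packings. Kupavskii & Zhivotovskiy (2017) reprove Haussler's bound, and Hanneke & Shaeiri (2026) reprove it up to a factor of three in the exponent. These two arguments address the packing step, which our proof omits.

**Ideas Used Here.** The closest antecedent is the packing argument of Dudley (1978), which uses the fact that distant sets rarely agree on a random sample. Its extension to real functions through random thresholds appears in Pollard (1984, Chapter II). Bounding an expected maximum by a sum of exponential moments is standard (see Massart, 2007). Our sum over geometric scales is a form of the chaining idea of Kolmogorov and Dudley. The step we have not seen elsewhere is to average over the tests and the signs inside one exponential moment, so that the distance cancels and no metric entropy has to be estimated.

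## 7 Conclusion

We have proved the concentration theorem for the coverage assessment loss at full strength, from a pattern count and one thinning lemma. The form of the loss enters only through its boundedness and Lemma 4.3. The proof therefore applies to any bounded loss class whose number of threshold patterns grows polynomially.

## References

Noga Alon, Steve Hanneke, Shay Moran, and Tom Waknine. Uniform convergence at optimal rate and scale. *arXiv:2610.24336*, 2026.

Anonymous. Conditional coverage estimation for high-quality prediction intervals. Manuscript under double-blind review, n.d.

Mónika Csikós and Nabil H. Mustafa. Optimal approximations made easy. *arXiv:2008.08970*, 2020.

Richard M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6(6):899–929, 1978.

Steve Hanneke and Amirreza Shaeiri. Shattering, stars, and thresholds. *arXiv:2612.37345*, 2026.

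David Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

Andrey Kupavskii and Nikita Zhivotovskiy. When are epsilon-nets small? *arXiv:1711.10414*, 2017.

Pascal Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

David Pollard. *Convergence of Stochastic Processes*. Springer, 1984.

Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

Saharon Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41(1):247–261, 1972.

Aad W. Van der Vaart and Jon A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

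Vladimir N. Vapnik and Alexey Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

---

Appendix A proves Theorem 4.1 from first principles. Appendix B proves Lemma 4.3 and Theorem 4.5. Appendix C sharpens the constant.

## A Thinning and the Proof of Theorem 4.1

**Lemma A.1** (Thinning)**.** *Let $B\subset[0,1]^n$ be finite and nonempty, and let $k\ge1$ be an integer. There is a nonempty $B'\subset B$ with $|B'|\le\Pi_B(k)$ and*

$$R(B)\le R(B')+\sqrt{2n/k}\,\log|B|.$$

*Proof.* Draw $k$ tests uniformly at random, independently of each other and of $\varepsilon$. Write $a\sim b$ if $a$ and $b$ give the same $k$ answers. Put

$$\lambda=\sqrt{2k/n},\qquad D=\max\{\langle\varepsilon,a-b\rangle:\ a,b\in B,\ a\sim b\}.$$

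Fix $a,b\in B$. One random test separates them with probability $\rho=\frac1n\sum_i|a_i-b_i|$. Using $\cosh x\le e^{x^2/2}$ and $(a_i-b_i)^2\le|a_i-b_i|$, we get

$$\mathbb P(a\sim b)=(1-\rho)^k\le e^{-k\rho},\qquad \mathbb E\,e^{\lambda\langle\varepsilon,a-b\rangle}=\prod_{i=1}^n\cosh\big(\lambda(a_i-b_i)\big)\le e^{k\rho}.$$

By Jensen's inequality and independence,

$$e^{\lambda\mathbb ED}\le\mathbb E\,e^{\lambda D}\le\sum_{a,b\in B}\mathbb P(a\sim b)\;\mathbb E\,e^{\lambda\langle\varepsilon,a-b\rangle}\le|B|^2.$$

Hence we can fix tests for which $\mathbb E_\varepsilon D\le\frac2\lambda\log|B|=\sqrt{2n/k}\,\log|B|$. Let $B'$ contain one vector from each class of $\sim$. Then $|B'|\le\Pi_B(k)$, and for every $\varepsilon$,

$$\max_{a\in B}\langle\varepsilon,a\rangle\le\max_{b\in B'}\langle\varepsilon,b\rangle+D.$$

Taking the expectation over $\varepsilon$ finishes the proof. □

*Proof of Theorem 4.1.* Since $\varepsilon$ takes finitely many values, $R(T)$ is the supremum of $R(B)$ over finite nonempty $B\subset T$. Fix such a $B$. Any two distinct vectors are separated by some test, so $|B|\le\Pi_T(4^J)$ as soon as $4^J\ge|B|^2$.

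Fix such a $J$ and set $B_J=B$. For $j=J,\dots,1$, apply Lemma A.1 to $B_j$ with $k=4^{j-1}$, and call the result $B_{j-1}$. Then $|B_j|\le\Pi_T(4^j)$ for $0\le j\le J$, and therefore

$$R(B_j)\le R(B_{j-1})+\sqrt{8n}\;2^{-j}\log\Pi_T(4^j),\qquad 1\le j\le J.$$

Finally $|B_0|\le\Pi_T(1)\le2$. Writing $B_0=\{a,b\}$, possibly with $a=b$, we have

$$R(B_0)=\tfrac12\,\mathbb E|\langle\varepsilon,a-b\rangle|\le\tfrac12\|a-b\|_2\le\tfrac12\sqrt n.$$

Adding these inequalities proves the theorem. □

## B From Pattern Counts to Theorem 4.5

### B.1 Review of Two Classical Results

**Sauer–Shelah lemma** (Sauer, 1972; Shelah, 1972). *If a family of sets shatters no set of more than $V$ points, then it induces at most $\sum_{i=0}^V\binom ki\le(k+1)^V$ membership strings on any list of $k$ points.*

**Bounded differences inequality** (McDiarmid, 1989). *Let $G$ be a measurable function of $n$ independent random variables that changes by at most $1/n$ when any one of them is replaced. Then $\mathbb P(G\ge\mathbb EG+r)\le e^{-2nr^2}$ for all $r\ge0$.*

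### B.2 Proof of Lemma 4.3

*Proof.* Write $w_r=(x_r,y_r)$. By the definition of $\ell_\theta$, whether $\ell_\theta(w_r)\ge u_r$ is determined by the four comparisons

$$y_r<L(x_r),\qquad y_r\le U(x_r),\qquad e^{-u_r}<\hat P(x_r),\qquad e^{-u_r}<1-\hat P(x_r).$$

It suffices to show that each comparison, as $r$ runs from $1$ to $k$, produces at most $(k+1)^{V_0}$ strings. The three strict comparisons ask whether a fixed point lies in a subgraph, so the Sauer–Shelah lemma applies directly.

For the remaining comparison, choose one $U$ for each string that occurs. For these finitely many functions and a small enough $\eta>0$, the condition $y_r\le U(x_r)$ is equivalent to $y_r-\eta<U(x_r)$ for all $r$. The Sauer–Shelah lemma now applies at the points $(x_r,y_r-\eta)$. □

### B.3 Proof of Theorem 4.5

*Proof.* Let $g_\theta=\ell_\theta/M$, which takes values in $[0,1]$ by Assumption 4.4. For any fixed sample, let $T=\{(g_\theta(z_i))_{i\le n}:\theta\in\Theta\}$. Lemma 4.3 gives $\Pi_T(4^j)\le(4^j+1)^{4V_0}\le5^{4V_0j}$. Since $\sum_{j\ge1}j2^{-j}=2$, Theorem 4.1 yields

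$$R(T)\le\Big(\tfrac12+\sqrt8\cdot8V_0\log5\Big)\sqrt n\le37V_0\sqrt n.\tag{B.1}$$

For $\sigma\in\{-1,1\}$, define

$$G_\sigma=\sup_\theta\frac\sigma n\sum_{i=1}^n\big(g_\theta(z_i)-\mathbb E\,g_\theta(Z)\big).$$

By (2.1), $\Delta=M\max(G_1,G_{-1})$. Let $z_1',\dots,z_n'$ be an independent copy of the sample, and put $c=74V_0$. Then

$$n\,\mathbb EG_\sigma\le\mathbb E\sup_\theta\sum_i\sigma\big(g_\theta(z_i)-g_\theta(z_i')\big)=\mathbb E\sup_\theta\sum_i\varepsilon_i\big(g_\theta(z_i)-g_\theta(z_i')\big)\le c\sqrt n.$$

The first step is Jensen's inequality. The second holds because swapping $z_i$ with $z_i'$, for any set of indices, preserves the joint law. The third splits the supremum in two and applies (B.1) to each sample.

Replacing one $z_i$ changes $G_\sigma$ by at most $1/n$. Put $\tau=\sqrt n\,t/M$. If $\tau\ge c$, the bounded differences inequality and $\tau^2\le2(\tau-c)^2+2c^2$ give

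$$\mathbb P(G_\sigma\ge t/M)\le e^{-2(\tau-c)^2}\le e^{2c^2-\tau^2}.$$

If $\tau<c$, the last expression exceeds $1$, so it still bounds the probability. Summing over the two values of $\sigma$ gives

$$\mathbb P(\Delta\ge t)\le2e^{2c^2}e^{-nt^2/M^2}.\qquad\square$$

## C Further Details on the Constant

**Corollary C.1.** *Under Assumptions 4.2 and 4.4, the bound (B.1) can be replaced by $R(T)\le67\sqrt{V_0n}$. Consequently, Theorem 4.5 also holds with $C^*=2e^{2\cdot134^2V_0}$.*

*Proof.* For $k\ge V_0$, the standard estimate $\sum_{i\le V_0}\binom ki\le(ek/V_0)^{V_0}$, used in Appendix B.2, gives $\Pi_T(k)\le(ek/V_0)^{4V_0}$. Choose the integer $J\ge0$ with $V_0\le4^J<4V_0$. Use $\Pi_T(4^j)\le2^{4^j}$ for $j\le J$, and the preceding estimate for $j=J+r$ with $r\ge1$. This gives

$$\sum_{j\ge1}2^{-j}\log\Pi_T(4^j)\le2^{J+1}\log2+4\sqrt{V_0}\sum_{r\ge1}2^{-r}\big(1+(r+1)\log4\big)\le(4+28\log2)\sqrt{V_0}.$$

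Since $\frac12+\sqrt8\,(4+28\log2)<67$, Theorem 4.1 gives the first claim. The rest of Appendix B.3 applies unchanged with $c=134\sqrt{V_0}$. □
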